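# The price of learning transport weights under a weak first stage

Claude

*Autonomous unpublished manuscript*

## Abstract

When transport weights are known, honest confidence sets for a transported complier effect have minimax expected length of order $\min\{1,t_0^{-1/2}\}$ at effective strength $t_0$. This paper determines the frontier when the weights are unknown. For every weight model $\mathcal W$, with no model for the source covariate law or the outcome regressions, the order is $\min\{1,t_0^{-1/2}+\gamma^*(\mathcal W)\}$, where $\gamma^*$ is a shattering scale. For bounded log-weights, the oracle order is therefore attainable exactly when the model is uniformly Glivenko–Cantelli. No convergence rate for the weights is needed.

A second, finite-sample theorem covers every first-stage strength $\mu$ and an unknown propensity. For weight and propensity classes with entropy exponents $p,q\ne2$, the worst-case minimax length has order

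$$\min\Big\{1,\ (n\mu^2)^{-1/2}+\min\{(n\mu)^{-1/(p+1)},(n\mu^2)^{-1/p}\}+n^{-1/q}/\mu\Big\}.$$

One honest confidence set attains this order at all strengths.

## 1 Introduction

Transporting a complier effect requires reweighting a source experiment to a target population and dividing by a first stage $\mu$, which may be close to zero. CausalSmith [2026] showed that with known weights $w$ the difficulty is measured by $t=n\mu^2/\kappa$, where $\kappa=\mathbb E_S[w^2]$. That paper learns the weights only for finitely many cells with known source probabilities. It leaves open continuous covariates, joint learning of the propensity, and strength thresholds that move with $n$.

The usual route to these extensions is to estimate both transported contrasts at rate $n^{-1/2}$, so that the errors survive division by $\mu$. This calls for rate conditions on the nuisance functions. It turns out to ask too much of the weights. Bounded outcomes and monotonicity make the conditional outcome contrast no larger than the conditional complier share, so a small *relative* error in the weights is not amplified by $1/\mu$. The real difficulty is that all compliers may lie in a region of probability about $\mu$, where the weights must also be accurate.

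Theorem 1 resolves this tradeoff for each individual weight model. The frontier is the oracle rate plus the largest relative amplitude at which the model can oscillate freely. The weights may vanish, and their envelope and Kish dispersion may diverge. In particular, Hölder log-weights of any positive smoothness, in any fixed dimension, cost nothing in order.

Theorem 2 treats all strengths and an unknown propensity. For bounded weights with entropy $\delta^{-p}$, $p>2$, and a known propensity, the worst case has three regimes.

| Strength | Minimax length |
|---|---|
| $1\le n\mu^2\le n^{1/p}$ | $(n\mu^2)^{-1/2}$, the oracle rate |
| $n^{1/p}\le n\mu^2\le n^{p/(p+2)}$ | $(n\mu)^{-1/(p+1)}$ |
| $n^{p/(p+2)}\le n\mu^2\le n$ | $(n\mu^2)^{-1/p}$ |

The middle regime is governed by the number of compliers $n\mu$, which does not appear in the oracle theory. The propensity behaves differently. A propensity class of the same entropy can prevent confidence sets from shrinking until $\mu\gg n^{-1/p}$.

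Section 2 discusses earlier work and Section 3 gives the model. Sections 4 and 5 state the results, and Section 6 records their limits. Proofs are in the appendices.

## 2 Related work

### 2.1 Comparison with the closest results

CausalSmith [2026] supplies the model, the length criterion and the oracle frontier. The estimand comes from Chen and Huang [2025], who work with a strong first stage.

Ma [2023] and Smucler et al. [2025] study score inversion for a complier effect in one population with estimated nuisances. Their conditions make the nuisance remainder negligible at scale $n^{-1/2}$. Theorem 1 shows that no such condition is needed for transport weights, and identifies the condition that is needed.

Kim et al. [2022] estimate target means from a class of shifts without an outcome model. Gu et al. [2026] obtain the error $n^{-1/2}+\delta_{\rm appr}+\delta_{\rm stoc}^2$ from a single nuisance class, with a matching lower bound in the partial linear model. These are additive bounds for regular functionals, and applying such a bound to a ratio divides the approximation error by $\mu$. Theorem 2 removes that division for the weights and shows that it is unavoidable for the propensity.

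### 2.2 Sources of the techniques

Uniform Glivenko–Cantelli classes were characterized by Alon et al. [1997], and Aiyer et al. [2026] study the critical shattering scale. Lemma 1 adapts the counting argument of Alon et al. to relative errors. The weight selector is a multiplicative version of the estimator of Yatracos [1985]. Stability of weighted means under relative errors is familiar from sensitivity analysis [Aronow and Lee, 2013].

Lemma 3 combines doubly robust scores [Robins et al., 1994] with three ideas from learning theory: information bounds for posterior predictions [Russo and Van Roy, 2016], minimax duality [Bubeck et al., 2015], and chaining of mutual information [Asadi et al., 2018]. The lower bounds use the identity of Pratt [1961], with mixtures in the style of Robins and Ritov [1997] and Cai and Guo [2017].

## 3 Setup and assumptions

### 3.1 Sampling and instrument structure

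The covariate space $\mathcal X$ is standard Borel. The data are $n$ i.i.d. source records $(X,Z,D,Y)$ and an independent sample of $n$ covariates from the target law $P_T$. A target sample size proportional to $n$ changes only constants: discard observations for upper bounds and add observations for lower bounds.

**Assumption 1** (Transported encouragement design).

- **(Instrument.)** In the source population, $Z\in\{0,1\}$ is independent of the potential variables given $X$, and $e(X)=P(Z=1\mid X)\in[\varepsilon,1-\varepsilon]$.
- **(Responses.)** $D=D(Z)\in\{0,1\}$ and $Y=Y(D)$, with $Y(0),Y(1)\in[0,1]$ and $D(1)\ge D(0)$.
- **(Transport.)** $P_T$ has density $w$ with respect to the source covariate law $P_S^X$. The conditional outcome contrast and the target-averaged receipt contrast carry over to the target population, whose complier share is positive.

For $R\in\{Y,D\}$, put
$$\Delta_R(x)=\mathbb E[R\mid X=x,Z=1]-\mathbb E[R\mid X=x,Z=0],\qquad \mu_R=\mathbb E_S[w\Delta_R].$$
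Write $\mu=\mu_D$, $\kappa=\mathbb E_S[w^2]\ge1$ and $t=n\mu^2/\kappa$. The target complier effect is $\theta_T=\mu_Y/\mu\in\Theta=[-1,1]$ [CausalSmith, 2026, Theorem 1]. Since $\Delta_D$ is the conditional complier share and only compliers contribute to $\Delta_Y$,
$$|\Delta_Y|\le\Delta_D. \tag{1}$$

The level $\alpha\in(0,1)$ is fixed, and $\lambda$ denotes Lebesgue length. Procedures may be randomized.

### 3.2 Pooling and function classes

Toss independent fair coins $T_i$ and put $S_i=1-T_i$. Keep the $i$th target covariate if $T_i=1$, and the $i$th source record otherwise. Call the retained covariate $U_i$ and put $w_i=w(U_i)$. The retained records are i.i.d., with
$$U_i\sim\tfrac12(P_S^X+P_T),\qquad P(T_i=1\mid U_i)=\pi_i:=\frac{w_i}{1+w_i}.$$

The *trace* of a function class on $n$ points is the set of its value vectors there. As a measurability convention, the set of point configurations whose trace meets a given product of intervals is assumed measurable. This holds for countable classes, and after completion for classes with a jointly Borel parametrization.

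Let $\mathrm{fat}_\delta$ denote the fat-shattering dimension at margin $\delta$. Two results of Alon et al. [1997] on uniformly bounded classes are used in the corollaries:

- **(F1)** The class is uniformly Glivenko–Cantelli if and only if $\mathrm{fat}_\delta<\infty$ for all $\delta>0$.
- **(F2)** For $\delta\le1/2$, its trace on $n$ points has a sup-norm $\delta$-cover of log-cardinality at most $C(1+\mathrm{fat}_{c\delta})\log^2(n/\delta)$. The constants depend only on the uniform bound.

## 4 The frontier for every weight model

In this section the propensity is supplied by the design.

**Definition 1** (Feasible value). A *weight model* $\mathcal W$ is a set of measurable functions $\mathcal X\to[0,\infty)$, not all zero, that is closed under multiplication by positive constants. Let $\mathcal P_n(\mathcal W)$ contain all laws satisfying Assumption 1 with $w\in\mathcal W$ and $w\le K_n$ almost surely. A sequence $C_n\subseteq\Theta$, computed from the samples and $e$, is *honest* if
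$$\liminf_n\inf_{P\in\mathcal P_n(\mathcal W)}P(\theta_T\in C_n)\ge1-\alpha.$$
The feasible value is
$$V_{\mathcal W}(t_0)=\inf_{(C_n)\text{ honest}}\ \limsup_n\sup_{P\in\mathcal P_n(\mathcal W):\,t\ge t_0}\mathbb E_P\lambda(C_n).$$

Closure under scaling means that the model specifies the shape of the weights. Their normalization depends on the unknown source law.

**Definition 2** (Critical scale). Distinct points $x_1,\dots,x_d$ carry an *$\eta$-approximate $\gamma$-cube* if, for every $\sigma\in\{\pm1\}^d$, some $w\in\mathcal W$ satisfies
$$\max_j|w(x_j)-(1+\gamma\sigma_j)|\le\eta .$$
The critical scale $\gamma^*(\mathcal W)$ is the supremum of those $\gamma\in(0,1]$ for which such points exist for every $d$ and every $\eta>0$. It is zero if there is no such $\gamma$.

**Theorem 1** (Feasible frontier). *Suppose $3\le K_n=o(\sqrt n/\log^4n)$. There are $c,C>0$, depending only on $(\alpha,\varepsilon)$, such that for every weight model and every $t_0>0$,*
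$$c\min\{1,t_0^{-1/2}+\gamma^*(\mathcal W)\}\le V_{\mathcal W}(t_0)\le C\min\{1,t_0^{-1/2}+\gamma^*(\mathcal W)\}.$$
*One honest sequence attains the upper bound for all $t_0$. Moreover, $V_{\mathcal W}(t_0)\ge2(1-\alpha)\gamma^*(\mathcal W)$.*

The upper bound is attained by the following Anderson–Rubin type inversion.

**Algorithm 1** (Score inversion with calibrated weights). Choose $\gamma>\gamma^*(\mathcal W)$ and put $\Gamma=e^{4\gamma}$.

1. Form the finite set $\mathcal N$ of candidate weight vectors on $U_1,\dots,U_n$ given by Lemma 1. Put $s=(K_n/\gamma)\log(2n|\mathcal N|^2)$.
2. For an index set $A$, write $T(A)=\sum_{i\in A}T_i$ and $g(A)=\sum_{i\in A}S_ig_i$. Call $g\in\mathcal N$ *calibrated* if
$$g(A)\le\Gamma^2T(A)+4s,\qquad T(A)\le\Gamma^2g(A)+4s$$
for every set $A=\{i:g'_i>\Gamma^4g''_i\}$ with $g',g''\in\mathcal N$. Let $\hat w$ be the first calibrated vector, or $\hat w\equiv1$ if there is none.
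3. With $\Lambda_i=Z_i/e(U_i)-(1-Z_i)/(1-e(U_i))$, compute
$$\hat\mu_R=\frac2n\sum_iS_i\hat w_i\Lambda_iR_i,\qquad \hat\kappa=1+\frac2n\sum_iS_i\hat w_i^2.$$
4. For a constant $L_\alpha$ depending only on $(\alpha,\varepsilon)$, report
$$C_n=\Big\{\vartheta\in\Theta:|\hat\mu_Y-\vartheta\hat\mu_D|\le L_\alpha\big(\sqrt{\hat\kappa/n}+\gamma|\hat\mu_D|\big)\Big\}.$$

**Corollary 1** (When learning is free). *Let $\mathcal F$ be a nonempty uniformly bounded class, let $\mathcal W=\{ce^f:c>0,\ f\in\mathcal F\}$, and let $K_n$ be as in Theorem 1. The following are equivalent:*

1. *$V_{\mathcal W}(t_0)\asymp\min\{1,t_0^{-1/2}\}$.*
2. *$V_{\mathcal W}(t_0)\to0$ as $t_0\to\infty$.*
3. *$\mathcal F$ is uniformly Glivenko–Cantelli.*

Every Hölder ball of positive smoothness on a cube satisfies condition 3. Unbounded log-linear models on $\mathbb R^d$ also have $\gamma^*=0$, because half-spaces shatter at most $d+1$ points. By contrast, on an infinite space the model $\{w:\sup w\le b\inf w\}$ has $\gamma^*=(b-1)/(b+1)$.

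## 5 Joint learning at every strength

Now let $\mathcal W$ be any class of functions with values in $[1/B,B]$, and let $\mathcal E$ be any class with values in $[\varepsilon,1-\varepsilon]$. Both may depend on $n$. The model consists of all laws satisfying Assumption 1 with $w\in\mathcal W$ and $e\in\mathcal E$. Neither function is known. Define
$$\mathcal L_n(\mu_0)=\inf_{C_n}\sup_{P:\,\mu\ge\mu_0}\mathbb E_P\lambda(C_n),$$
where $C_n$ must have coverage at least $1-\alpha$ at every law in the model.

**Definition 3** (Entropy profile). A class has profile $(H_\ell)_{\ell\ge1}$, with each $e^{H_\ell}$ a positive integer, if every trace on $n$ points admits nested partitions with the following properties. The partition at level zero is trivial. Cells at level $\ell\ge1$ have sup-norm diameter at most $2^{-\ell}$. Each cell at level $\ell-1$ splits into at most $e^{H_\ell}$ cells.

Log covering numbers at radius $2^{-\ell-1}$ form a profile. A finite class $\mathcal W$ has profile $(\log|\mathcal W|,0,0,\dots)$.

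Let $\mathcal W$ and $\mathcal E$ have profiles $(H_\ell)$ and $(G_\ell)$. Put $M=\lfloor\log_2\sqrt n\rfloor$ and
$$r_\ell(h)=\min\Big\{2^{-\ell},\ 2^{-\ell}\sqrt{h/n},\ h/n\Big\},$$
$$a_\ell=\min\Big\{2^{-\ell},\frac{r_\ell(H_\ell)}\mu\Big\},\qquad b_\ell=\frac{r_\ell(G_\ell)}\mu .$$
These are the costs of the weights and of the propensity at resolution $2^{-\ell}$. The two expressions differ only in the cap $2^{-\ell}$ on $a_\ell$.

**Theorem 2** (Length at every strength).

- **(Attainment.)** *There is one confidence set with coverage at least $1-\alpha$ throughout the model such that, at every law,*
$$\mathbb E\lambda(C_n)\le C\min\Big\{1,\ \frac1{\sqrt n\,\mu}+\sum_{\ell=1}^M(a_\ell+b_\ell)\Big\}.$$
*The constant depends only on $(\alpha,\varepsilon,B)$.*
- **(Converse.)** *Let $B\ge2$ and $\varepsilon\le1/4$. For any two nondecreasing profiles there are classes with those profiles such that, for all $n$ and all $\mu\in(0,1]$,*
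$$\mathcal L_n(\mu)\ge c_\alpha\min\Big\{1,\ \frac1{\sqrt n\,\mu}+\sup_{\ell\ge1}(a_\ell+b_\ell)\Big\}.$$

The two bounds differ by at most a factor of order $\log n$. In the first two cases below they have the same order.

**Corollary 2** (Rates). *Let $B\ge2$ and $\varepsilon\le1/4$.*

- **(Polynomial entropy.)** *Fix nondecreasing profiles $H_\ell\asymp2^{p\ell}$ and $G_\ell\asymp2^{q\ell}$, with $p,q\in(0,\infty)\setminus\{2\}$. The supremum of $\mathcal L_n(\mu)$ over classes with these profiles has order*
$$\min\Big\{1,\ (n\mu^2)^{-1/2}+\min\{(n\mu)^{-1/(p+1)},(n\mu^2)^{-1/p}\}+n^{-1/q}/\mu\Big\}.$$
*One fixed pair of classes attains this order for all $n$ and $\mu$. The last term is absent when $\mathcal E$ is a singleton.*
- **(Finite classes.)** *The supremum over classes of cardinalities $e^H$ and $e^G$ has order*
$$\min\Big\{1,\ \frac1{\sqrt n\,\mu}\Big(1+\frac{H+G}{\sqrt n}\Big)\Big\}.$$
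- **(Fixed threshold.)** *Suppose the classes are fixed, $\mathcal W$ is uniformly Glivenko–Cantelli, and $\mathrm{fat}_\delta(\mathcal E)=O(\delta^{-q})$ for some $q<2$. Then*
$$\limsup_n\mathcal L_n\big(\sqrt{t_0/n}\big)\le C\min\{1,t_0^{-1/2}\}.$$

## 6 Discussion and limitations

At $\mu\asymp1$, weights and propensities of equal entropy have the same worst-case cost. As the first stage weakens, the propensity cost grows like $1/\mu$, while the weight cost eventually falls below sampling error. In a weak encouragement design, knowledge of the assignment mechanism is thus much more valuable than a parsimonious model for selection into the study.

The finite-class rate also explains the scale $\sqrt n$ in the cell condition of CausalSmith [2026]. It is the largest order of log-cardinality for which the oracle rate holds for every class and every strength.

### 6.1 Limitations and future work

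Theorem 1 takes the propensity as known, and its envelope is smaller than that of the oracle theory by a factor $\log^4n$. Theorem 2 requires weights bounded above and below. Its converse is a worst case over classes with a given profile, so particular classes may allow shorter sets. At entropy exponent $2$ a logarithmic gap remains.

The procedures are not claimed to be computationally efficient. The estimator in Theorem 2 is obtained from a minimax theorem and has no closed form.

# Appendices

## A Auxiliary arguments

**Lemma 1** (Relative cover). *Let $\gamma^*(\mathcal W)<\gamma\le1/100$, $n\ge2$ and $1\le K\le n$. For any $u_1,\dots,u_n$ there is $\mathcal N\subset[1/n,K]^n$ with $\log|\mathcal N|\le C_{\mathcal W,\gamma}\log^4n$ and the following property. Every $w\in\mathcal W$ with $\max_iw(u_i)\le K$ has some $g\in\mathcal N$ satisfying*
$$e^{-4\gamma}g_i\le w(u_i)\vee n^{-1}\le e^{4\gamma}g_i\quad\text{for all }i.$$

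*Proof.* Each $\gamma'\in[\gamma,1]$ has a pair $(d',\eta')$ such that no $d'$ points carry an $\eta'$-approximate $\gamma'$-cube. The pair $(d',\eta'/2)$ then works for all amplitudes within $\eta'/2$ of $\gamma'$. By compactness there are $d$ and $\eta\in(0,\gamma]$ such that no $d$ points carry a $2\eta$-approximate $\gamma'$-cube for any $\gamma'\in[\gamma,1]$.

Round values down to the grid $\{0\}\cup\{\eta n^{-1}(1+\eta)^k:k\ge0\}$, which has $b=O(\log n)$ points in $[0,K]$. Rounding to $a$ makes an error of at most $\eta(a\vee n^{-1})$. Call grid values $a<a'$ *far* if $a'>e^{3\gamma}(a\vee n^{-1})$. A *box* is a set of coordinates with a far pair attached to each. A family of vectors *realizes* the box if it contains every pattern of these values on these coordinates.

Suppose the rounded trace realizes a box in which $d$ coordinates share the pair $(a,a')$. Rescaling by $2/(a+a')$ gives a $2\eta$-approximate cube of amplitude
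$$\frac{a'-a}{a'+a}\ge\tanh(3\gamma/2)\ge\gamma,$$
which is impossible. Hence at most $(n+1)^{db^2}$ boxes are realized.

Call a family *separated* if any two members are far at some coordinate. We claim that a separated family $F$ with $|F|\ge(3nb^2)^k$ realizes at least $2^k$ boxes. For $k=0$ it realizes the empty box. For $k\ge1$, form at least $|F|/3$ disjoint pairs. At least $(3nb^2)^{k-1}$ of them are far at the same coordinate $i$ with the same values $(a,a')$. By induction, the subfamilies taking the values $a$ and $a'$ at $i$ each realize at least $2^{k-1}$ boxes, none of which uses $i$. Each box realized by both yields a further box for $F$ after adjoining $i$. This proves the claim.

A maximal separated subset $F$ of the rounded trace therefore has
$$\log|F|=O\big(db^2\log n\cdot\log(3nb^2)\big)=O(\log^4n).$$
Take $\mathcal N=\{v\vee n^{-1}:v\in F\}$. Maximality gives approximation within a factor $e^{3\gamma}$, and rounding costs at most $1+\eta\le e^\gamma$. ∎

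**Lemma 2** (Calibrated weights). *Let $\gamma^*(\mathcal W)<\gamma\le1/100$ and $1\le K_n\le n$. In Algorithm 1, put $d_i=(|\hat w_i-w_i|-25\gamma w_i)_+$. There is an event $E$, determined by $(U_i,T_i)_{i\le n}$ and of probability at least $1-1/n$, on which $\sum_iS_id_i\le42s$.*

*Proof.* Condition on the $U_i$ and put $\tau=\gamma/K_n$. Use $e^x-1\le xe^x$, $1-e^{-x}\ge xe^{-x}$ and $\Gamma\le2$. These show that both $\mathbb Ee^{\tau(S_iw_i-\Gamma T_i)}$ and $\mathbb Ee^{\tau(T_i-\Gamma S_iw_i)}$ are at most
$$1+\pi_i\tau(e^\gamma-\Gamma e^{-2\gamma})\le1.$$
By Markov's inequality and a union bound, with probability at least $1-1/n$ every set $A$ in step 2 satisfies
$$w(A)\le\Gamma T(A)+s,\qquad T(A)\le\Gamma w(A)+s.$$
Call this event $E$. The vector $g^*$ that Lemma 1 assigns to $w$ satisfies $w_i\le\Gamma g_i^*$ and $g_i^*\le\Gamma(w_i+1/n)$. Since $s\ge1$, it is calibrated on $E$.

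For any two calibrated vectors $g,g'$, take $A=\{i:g_i>\Gamma^4g_i'\}$. Then
$$\sum_iS_i(g_i-\Gamma^4g_i')_+=g(A)-\Gamma^4g'(A)\le4s+4\Gamma^2s\le20s .$$
Apply this to $\hat w$ and $g^*$ in both orders, and note that
$$|\hat w_i-w_i|\le(\Gamma^5-1)w_i+\Gamma^5/n+(\hat w_i-\Gamma^4g^*_i)_++(g^*_i-\Gamma^4\hat w_i)_+.$$
The result follows because $\Gamma^5-1\le25\gamma\le1/4$. ∎

The next lemma concerns the pooled records with the covariates held fixed and a binary response $R$. A record $O$ is either the symbol "target" or a pair $(Z,R)\in\{0,1\}^2$. For a law $f$ on these five outcomes, define
$$\pi=f(\text{target}),\quad w=\frac\pi{1-\pi},\quad e=f(Z=1\mid\text{source}),\quad \nu_z=f(R=1\mid\text{source},Z=z),$$
and $\Delta=\nu_1-\nu_0$. Let $\mathcal D$ be the convex set of laws with $w\in[1/B,B]$ and $e\in[\varepsilon,1-\varepsilon]$. Put
$$\rho_0=n^{-1/2}+\sum_{\ell=1}^Mr_\ell(G_\ell),\qquad \rho(m)=\rho_0+\min_{0\le L\le M}\Big\{2^{-L}m+\sum_{\ell=1}^Lr_\ell(H_\ell)\Big\}.$$
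The function $\rho$ is positive, concave and nondecreasing, so $\rho(m)/m$ is nonincreasing.

**Lemma 3** (Chained estimator). *Let $\mathcal T\subseteq\mathcal D^n$. Suppose its weight vectors and its propensity vectors admit partitions as in Definition 3 up to level $M$, with profiles $(H_\ell)$ and $(G_\ell)$ and with diameters at most $3\cdot2^{-\ell}$. Let $O_i\sim f_i$ independently, and put*
$$\psi=\frac1n\sum_i\pi_i\Delta_i,\qquad m=\frac1n\sum_i|\Delta_i|.$$
*Some estimator satisfies $\mathbb E_{\mathbf f}|\hat\psi-\psi|\le C\rho(m)$ for every $\mathbf f=(f_1,\dots,f_n)\in\mathcal T$, where $C$ depends only on $(B,\varepsilon)$.*

*Proof.*

**1. Reduction to a prior.** The sample space is finite, so $[-1,1]$-valued estimators form a compact convex set. The prior average of $\mathbb E_{\mathbf f}|\hat\psi-\psi|-C\rho(m)$ is continuous and convex in the estimator and affine in the prior. By the minimax theorem [Fan, 1953], it suffices to find, for each finitely supported prior, an estimator that makes this average nonpositive. Clipping to $[-1,1]$ does not increase the loss. Fix a prior. From now on, expectations refer to the joint law of $\mathbf f$ and the data.

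**2. Scores.** Let $T$ and $S$ indicate target and source records. Define
$$A(O;f)=\Delta+\frac Ze(R-\nu_1)-\frac{1-Z}{1-e}(R-\nu_0),$$
$$\Phi(O;f)=T\Delta+Sw\{A(O;f)-\Delta\}.$$
These scores, and the parameters in them, are bounded and Lipschitz in $f\in\mathcal D$. Direct calculation gives
$$\mathbb E_f[A(O;f')\mid S=1]-\Delta=\Xi:=(e-e')\Big\{\frac{\nu_1-\nu_1'}{e'}+\frac{\nu_0-\nu_0'}{1-e'}\Big\}, \tag{2}$$
$$\mathbb E_f\Phi(O;f')-\pi\Delta=(1-\pi)\{(w'-w)(\Delta-\Delta')+w'\Xi\}. \tag{3}$$
Both $w$ and $e$ are ratios of linear functions of $f$. Their values at a mixture therefore lie between their extreme values over its components.

**3. One refinement.** For a function $J$ of $\mathbf f$, put $f_i^J=\mathbb E[f_i\mid O_{<i},J]$. This is the conditional law of $O_i$ given $(O_{<i},J)$. Suppose $J'$ is a function of $J$, and $J$ takes at most $e^h$ values for each value of $J'$. Put $\delta_i=\|f_i^J-f_i^{J'}\|_1$. Pinsker's inequality and the chain rule for mutual information give
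$$v:=\sum_i\mathbb E\delta_i^2\le2I(J;O_1,\dots,O_n\mid J')\le2h,$$
and also $v\le4n$.

Let $0\le\ell\le M$. Suppose $\xi_i$ is a function of $(O_{\le i},J)$ with
$$|\xi_i|\le C\delta_i,\qquad|\mathbb E[\xi_i\mid O_{<i},J]|\le C\min\{2^{-\ell},\delta_i\}\delta_i .$$
Splitting off the martingale part and using Cauchy–Schwarz yields
$$\mathbb E\Big|\frac1n\sum_i\xi_i\Big|\le C\min\Big\{2^{-\ell}\sqrt{\frac vn},\frac vn\Big\}+C\frac{\sqrt v}n\le C\Big\{r_\ell(h)+\frac1n\Big\}. \tag{4}$$
The last step uses $\sqrt v\le1+v$ and $n^{-1/2}\le2^{-\ell}$.

**4. Revealing the weights.** Let $L=L(\mathbf f)$ attain the minimum in $\rho(m)$. Let $J_{-1}$ be constant and $J_0=L$. For $1\le\ell\le M$, let $J_\ell$ consist of $L$, the propensity cell at level $\ell$, and the weight cell at level $\min\{\ell,L\}$. Write $f_i^\ell=f_i^{J_\ell}$, use the same superscript for its parameters, and set
$$\bar\Phi_\ell=\frac1n\sum_i\Phi(O_i;f_i^\ell).$$
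The estimator is $\bar\Phi_{-1}$, which depends only on the data and the prior. By (3) and (4), with $\ell=0$ and $h=\log(M+1)$,
$$\mathbb E|\bar\Phi_{-1}-\bar\Phi_0|\le Cn^{-1/2}.$$

Condition on $L$ for the rest of the argument. For $1\le\ell\le L$, the laws $f_i^\ell$ and $f_i^{\ell-1}$ are mixtures over the same cells at level $\ell-1$. Their weights and propensities thus differ by at most $C\min\{2^{-\ell},\delta_i\}$. By (3), inequality (4) applies to $\xi_i=\Phi(O_i;f_i^{\ell-1})-\Phi(O_i;f_i^\ell)$ with $h=H_\ell+G_\ell$. Since $r_\ell$ is subadditive and $M/n\le n^{-1/2}$,
$$\mathbb E|\bar\Phi_0-\bar\Phi_L|\le C\Big\{\rho_0+\sum_{\ell=1}^Lr_\ell(H_\ell)\Big\}. \tag{5}$$

**5. Revealing the rest of the propensity.** Let $c_i$ be any function of $(O_{<i},J_L)$ with $|c_i|\le B$. For $L<\ell\le M$, identity (2) shows that (4) applies with $h=G_\ell$ to
$$\xi_i=c_iS_i\{A(O_i;f_i^{\ell-1})-A(O_i;f_i^\ell)\}.$$
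Given $(O_{<i},\mathbf f)$, the bounded variable $c_iS_i\{A(O_i;f_i^M)-\Delta_i\}$ has mean at most $C2^{-M}\le Cn^{-1/2}$ in absolute value, again by (2). Its centered average has standard deviation at most $Cn^{-1/2}$. Summing gives
$$\mathbb E\Big|\frac1n\sum_ic_iS_i\{A(O_i;f_i^L)-\Delta_i\}\Big|\le C\rho_0. \tag{6}$$

**6. The remaining weight error.** First take $c_i=\operatorname{sign}\Delta_i^L$ in (6). Since $\mathbb E[c_iS_iA(O_i;f_i^L)]=\mathbb E[(1-\pi_i^L)|\Delta_i^L|]$, this gives
$$\frac1n\sum_i\mathbb E|\Delta_i^L|\le C(\mathbb Em+\rho_0). \tag{7}$$
Next take $c_i=w_i^L$. Up to an $L^1$ error of $C\rho_0$, the statistic $\bar\Phi_L$ is the average of the bounded variables
$$T_i\Delta_i^L+S_iw_i^L(\Delta_i-\Delta_i^L).$$
Given $(O_{<i},\mathbf f)$, the $i$th has mean
$$\pi_i\Delta_i+(1-\pi_i)(w_i^L-w_i)(\Delta_i-\Delta_i^L).$$
Because $|w_i^L-w_i|\le C2^{-L}$, inequality (7) gives
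$$\mathbb E|\bar\Phi_L-\psi|\le C(\rho_0+2^{-L}\mathbb Em).$$
Add (5) and average over $L$. With the first bound in step 4, this proves $\mathbb E|\bar\Phi_{-1}-\psi|\le C\,\mathbb E\rho(m)$. ∎

**Lemma 4** (Hard families). *Consider a model from Section 4 or 5 and a confidence set with coverage at least $3(1-\alpha)/4$ throughout it. Let $\mu\in(0,1]$, $c_0=(1-\alpha)/8$ and $H=\log(J+1)$, where $J\ge1$ is an integer. In each case below, the expected length at some law with first stage $\mu$ is at least $c_\alpha$ times the stated quantity. In (b) and (c), the model is that of Section 5 with $\mathcal X=\{-1,0,1\}^{\mathbb N}$.*

**(a)** *At any prescribed $(P_S^X,w,e)$ allowed by the model, the quantity is $\min\{1,(n\mu^2)^{-1/2}\}$.*

**(b)** *Suppose $\frac12\in\mathcal E$, and $\mathcal W$ contains $1$ and $1+\beta x_j$ for $j\le J$, where*
$$0<\beta\le c_0\min\big\{1,\max\{\sqrt{H/n},\,H/(n\mu)\}\big\}.$$
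*The quantity is $\beta\min\{1,\sqrt{H/(n\mu^2)}\}$.*

**(c)** *Suppose $1\in\mathcal W$, and $\mathcal E$ contains $\frac12$ and $\frac12+\beta x_j$ for $j\le J$, where $0<\beta\le c_0\min\{1,\sqrt{H/n}\}$. The quantity is $\min\{1,\,(\beta/\mu)\min\{1,\sqrt{H/n}\}\}$.*

*Proof.* Let $Q_0$ be a law of the data. Suppose that for each $u$ in an interval $I\subseteq\Theta$, $Q_u$ is a mixture of model laws with $\theta_T=u$. Then
$$\mathbb E_{Q_0}\lambda(C_n)\ge\int_IQ_0(u\in C_n)\,du\ge|I|\Big\{\text{minimal coverage}-\sup_{u\in I}\|Q_u-Q_0\|_{\rm TV}\Big\}. \tag{8}$$
Since total variation is at most $\frac12\sqrt{\chi^2}$, it suffices to arrange $\chi^2(Q_u\|Q_0)\le(1-\alpha)^2$.

In all constructions, noncompliers are never-takers, and potential outcomes are fair coins unless stated otherwise. The conditional law of the potential variables is the same in both populations.

(a) Let the complier share be the constant $\mu$, and give compliers $Y(0)\sim\mathrm{Ber}(\frac12-u)$ with $|u|\le\frac12$. Then $\theta_T=u$. Relative to $u=0$, a source record has likelihood ratio $1-2\mu u(1-Z)(2Y-1)$. Hence $\chi^2\le e^{4n\mu^2u^2}-1$, which proves the claim.

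(b) Put $a=\min\{1,\max\{\mu,n\mu^2/H\}\}$ and $e=\frac12$. With probability $a$, the source covariate has independent fair sign coordinates and complier share $\mu/a$. Otherwise it is zero and has no compliers. Under $Q_0$, take $w=1$.

Under alternative $j$, take $w=1+\beta x_j$ and give compliers $Y(0)\sim\mathrm{Ber}(\frac12-hx_j)$, where
$$|h|\le c_0\min\{1,\sqrt{H/(n\mu^2)}\}.$$
The first stage is $\mu$, and $\theta_T=\beta h$. The target and source likelihood ratios are
$$1+\beta x_j\qquad\text{and}\qquad1-2(\mu/a)hx_j(1-Z)(2Y-1).$$
Their centered parts are orthogonal across $j$ and have variances $a\beta^2$ and $2\mu^2h^2/a$. Checking the cases $H\le n\mu^2$, $n\mu^2<H\le n\mu$ and $H>n\mu$ gives
$$n(a\beta^2+2\mu^2h^2/a)\le3c_0^2H\le(1-\alpha)^2H.$$
By convexity of the exponential, the uniform mixture over $j$ therefore satisfies
$$\chi^2\le\frac{e^{(1-\alpha)^2H}-1}J\le(1-\alpha)^2\frac{e^H-1}J=(1-\alpha)^2. \tag{9}$$

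(c) Use independent fair sign coordinates, $w=1$ and complier share $\mu$. Under $Q_0$, take $e=\frac12$. Under alternative $j$, take $e=\frac12+\beta x_j$ and put $\nu=\frac12+h(x_j-2\beta)$, where
$$|h|\le\min\{c_0,\ c_0\sqrt{H/n},\ \mu/(16\beta)\}.$$
All potential outcomes are $\mathrm{Ber}(\nu)$, except that compliers have $Y(0)\sim\mathrm{Ber}(\nu+4h\beta/\mu)$. These are valid probabilities, and $\theta_T=-4h\beta/\mu$. With $\zeta=2Z-1$ and $\upsilon=2Y-1$, the source likelihood ratio is
$$(1+2\beta\zeta x_j)\{1+2h\upsilon(x_j-2\beta\zeta)\}=1+2x_j\{\beta\zeta+h(1-4\beta^2)\upsilon\}.$$
The centered parts are again orthogonal across $j$, with variance at most $4(\beta^2+h^2)\le8c_0^2H/n$. Thus (9) holds again. ∎

## B Proofs of the main results

*Proof of Theorem 1.*

**1. Error of the calibrated estimators.** Let $\gamma^*<\gamma\le1/100$. By Lemma 1 and the envelope condition, $K_n\le s\le\sqrt n$ for all large $n$, whatever the covariates. Let $\mu_R^\circ$ be $\hat\mu_R$ computed with the true weights, and put $\kappa^\circ=\frac2n\sum_iS_iw_i^2$. Then
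$$\mathbb E\mu_R^\circ=\mu_R,\quad\operatorname{Var}\mu_R^\circ\le\frac{2\kappa}{n\varepsilon^2},\quad\mathbb E\kappa^\circ=\kappa,\quad\operatorname{Var}\kappa^\circ\le\frac{2K_n^2\kappa}n .$$

On the event $E$ of Lemma 2, $|\hat w_i-w_i|\le w_i/4+d_i$ and $\sum_iS_id_i^2\le42K_ns\le42n$. Hence, on $E$,
$$C^{-1}(1+\kappa^\circ)\le\hat\kappa\le C(1+\kappa^\circ). \tag{10}$$

Condition on all $(U_i,T_i)$, which fixes $\hat w$. On $E$, the difference $\hat\mu_R-\mu_R^\circ$ has conditional variance at most $C(1+\kappa^\circ)/n$. By (1), its conditional mean is at most
$$\frac2n\sum_iS_i|\hat w_i-w_i|\Delta_D(U_i)\le25\gamma\cdot\frac2n\sum_iS_iw_i\Delta_D(U_i)+\frac{84}{\sqrt n}$$
in absolute value. The first term on the right has expectation $25\gamma\mu$. Thus $\mathrm{err}=|\hat\mu_Y-\mu_Y|+|\hat\mu_D-\mu|$ satisfies
$$\mathbb E[\mathbf 1_E\,\mathrm{err}]\le C_1\big(\sqrt{\kappa/n}+\gamma\mu\big), \tag{11}$$
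where $C_1$ depends only on $\varepsilon$.

**2. Coverage.** Put $\gamma_0=\min\{1/100,\alpha/(2C_1)\}$. If $\gamma^*\ge\gamma_0$, the set $\Theta$ attains the upper bound. Otherwise take $\gamma\in(\gamma^*,\gamma_0]$.

By Markov's and Chebyshev's inequalities, with probability at least $1-\alpha-(1+8K_n^2)/n$, the event $E$ holds, $\kappa^\circ\ge\kappa/2$, and
$$\mathrm{err}\le(C_1/\alpha)\big(\sqrt{\kappa/n}+\gamma\mu\big).$$
Substitute $\mu\le|\hat\mu_D|+\mathrm{err}$, absorb the resulting multiple of $\mathrm{err}$, and use (10). For a suitable $L_\alpha$,
$$|\hat\mu_Y-\theta_T\hat\mu_D|\le\mathrm{err}\le L_\alpha\big(\sqrt{\hat\kappa/n}+\gamma|\hat\mu_D|\big).$$
Algorithm 1 is therefore honest.

**3. Length.** On $E\cap\{|\hat\mu_D|\ge\mu/2\}$, the length is at most $2L_\alpha(2\sqrt{\hat\kappa/n}/\mu+\gamma)$. By (11), the complement has probability at most $1/n+2C_1(t^{-1/2}+\gamma)$. Using (10) and $t\le n$,
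$$\mathbb E\lambda(C_n)\le C\min\{1,t^{-1/2}+\gamma\}.$$
The constants do not depend on $\gamma$. Let $\gamma=\gamma_n$ decrease to $\gamma^*$ slowly enough that $s\le\sqrt n$ still holds eventually. This gives the upper bound for all $t_0$ at once.

**4. Lower bounds.** Put both covariate laws at a point where some member of $\mathcal W$ is positive, so that $\kappa=1$. Lemma 4(a) with $\mu=\sqrt{t_0/n}$ gives $V_{\mathcal W}(t_0)\ge c\min\{1,t_0^{-1/2}\}$.

Now let $\gamma$ be an amplitude admitted in Definition 2, and fix $0<u_0<\gamma$ and $n\ge3t_0$. Let the source law be uniform on an even number $d$ of points carrying an $\eta$-approximate $\gamma$-cube. For each balanced sign vector $\sigma$, rescale the corresponding weight to have mean one. The result is within $O(\eta)$ of $1+\gamma\sigma$, so for small $\eta$ it is at most $3$ and has $\kappa\le3$.

Take $e=\frac12$ and constant complier share $\mu=\sqrt{3t_0/n}$, so that $t\ge t_0$. Noncompliers are never-takers with fair outcomes. For $|u|\le u_0$, give compliers
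$$Y(1)\sim\mathrm{Ber}\Big(\frac{1+h\sigma(X)}2\Big),\quad Y(0)\sim\mathrm{Ber}\Big(\frac{1-h\sigma(X)}2\Big),\quad h=\frac u{\mathbb E_T\sigma(X)}.$$
Then $\theta_T=u$, and $h=u/\gamma+O(\eta)$ lies in $[-1,1]$ for small $\eta$. Let $Q_u$ be the uniform mixture over balanced $\sigma$.

Compare these laws with the reference law that has $w=1$ and $h=0$. The likelihood ratio is a product of $2n$ factors. Each is within $O(\eta)$ of $1+\xi\sigma(x)$, where $x$ is the sampled covariate and $\xi\in[-1,1]$ does not depend on $\sigma$.

Keep $n$ fixed and let $d\to\infty$ and $\eta\to0$. The sampled points are distinct with probability tending to one, and the signs at distinct points converge to independent fair signs. The mixture likelihood ratio thus tends to one in $L^1$, uniformly in $u$. It follows that $\sup_u\|Q_u-Q_0\|_{\rm TV}\to0$.

Since $Q_0$ is a mixture of model laws with $t\ge t_0$, inequality (8) gives $V_{\mathcal W}(t_0)\ge2u_0(1-\alpha)$. Taking the supremum over $u_0$ and $\gamma$ gives $2(1-\alpha)\gamma^*$. The larger of the two lower bounds has the stated order. ∎

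*Proof of Corollary 1.* By Theorem 1, statements 1 and 2 are each equivalent to $\gamma^*=0$.

If $\gamma^*=0$, apply Lemma 1 with $K=n$ to the functions $e^f$. At every fixed radius, the traces of $\mathcal F$ have covers of size $\exp O(\log^4n)$. Shattering $n$ points at a larger margin would require $2^n$ cover elements. So all fat-shattering dimensions are finite, and (F1) gives statement 3.

Conversely, assume statement 3 and $|f|\le b$ on $\mathcal F$. By (F1) and (F2), the class $\mathcal F+[-b-\log3,\,b+\log3]$ has covers of size $\exp O(\log^2d)$ on $d$ points at every fixed radius. Suppose these points carry a $(\gamma/2)$-approximate $\gamma$-cube. Every pattern with a positive sign has a weight taking a value in $[1,3]$, so its logarithm belongs to this enlarged class. These $2^d-1$ logarithms are separated by at least $\gamma$ in sup norm, which is impossible for large $d$. Hence $\gamma^*=0$. ∎

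*Proof of Theorem 2.*

**1. Estimators.** Replace $Y$ by a $\mathrm{Ber}(Y)$ draw, which preserves $\Delta_Y$. Condition on the $U_i$, and round the traces of $\mathcal W$ and $\mathcal E$ down to multiples of $2^{-M}$. Let $\mathcal T$ contain all $\mathbf f\in\mathcal D^n$ whose rounded weight and propensity vectors lie in these rounded traces. Assign each vector to the cells of a fixed trace element with the same rounding. The diameters are then at most $3\cdot2^{-\ell}$, so Lemma 3 applies. Only finitely many sets $\mathcal T$ arise, so the estimator can be chosen measurably in the $U_i$.

Apply the lemma to $R=Y$ and $R=D$, and put $\hat\mu_R=2\hat\psi$. The variable $2\psi$ has mean $\mu_R$ and standard deviation at most $2/\sqrt n$. By (1), $\mathbb Em\le\mathbb E\Delta_D(U_1)\le B\mu$. Jensen's inequality and $\rho(B\mu)\le B\rho(\mu)$ now give
$$\mathbb E\big(|\hat\mu_Y-\mu_Y|+|\hat\mu_D-\mu|\big)\le C_2\rho(\mu).$$

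**2. Inversion.** Define
$$C_n=\Big\{y/z:\ 0<z\le1,\ |y|\le z,\ |\hat\mu_Y-y|+|\hat\mu_D-z|\le C_2\rho(z)/\alpha\Big\}.$$
By Markov's inequality, $(y,z)=(\mu_Y,\mu)$ is feasible with probability at least $1-\alpha$.

Put $\bar r=C_2\rho(\mu)/(\alpha\mu)$ and suppose $\bar r\le1/4$. The event $|\hat\mu_D-\mu|\le\mu/2$ fails with probability at most $2\bar r$. Since $C_2\rho(z)/\alpha\le\bar r\max\{z,\mu\}$, every feasible pair on this event has $z\le2\mu$. It therefore satisfies
$$|\hat\mu_Y-(y/z)\hat\mu_D|\le2\bar r\mu .$$
The length on this event is at most $8\bar r$, so $\mathbb E\lambda(C_n)\le12\bar r$. The same bound is trivial when $\bar r>1/4$.

It remains to bound $\rho(\mu)/\mu$. Let $\ell^*\le M$ be the first level with $a_\ell=2^{-\ell}$, and take $L=\ell^*-1$. Then $2^{-L}=2a_{\ell^*}$, and $r_\ell(H_\ell)/\mu=a_\ell$ for $\ell\le L$. If there is no such level, take $L=M$, so that $2^{-L}\le2/\sqrt n$. In both cases,
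$$\frac{\rho(\mu)}\mu\le\frac3{\sqrt n\,\mu}+2\sum_{\ell=1}^M(a_\ell+b_\ell).$$
This proves attainment.

**3. Converse.** On $\{-1,0,1\}^{\mathbb N}$, take
$$\mathcal W=\{1\}\cup\{1+2^{-\ell-1}x_j:\ell\ge1,\ 1\le j<e^{H_\ell}\},$$
$$\mathcal E=\{\tfrac12\}\cup\{\tfrac12+2^{-\ell-1}x_j:\ell\ge1,\ 1\le j<e^{G_\ell}\}.$$
At level $\ell$, split off the functions of amplitude $2^{-\ell-1}$ as singletons. This gives the required profiles. Lemma 4(a) supplies the term $1/(\sqrt n\mu)$.

Fix $\ell$ with $H=H_\ell>0$. Let $\beta$ be the largest amplitude $2^{-k-1}$, $k\ge\ell$, allowed in Lemma 4(b). Because the profile is nondecreasing, $\mathcal W$ contains the required functions. The identity
$$\max\Big\{\sqrt{\frac Hn},\frac H{n\mu}\Big\}\cdot\min\Big\{1,\sqrt{\frac H{n\mu^2}}\Big\}=\frac H{n\mu}$$
then gives
$$\mathcal L_n(\mu)\ge c\min\Big\{2^{-\ell},\ 2^{-\ell}\sqrt{\frac H{n\mu^2}},\ \frac H{n\mu}\Big\}=ca_\ell .$$
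The same choice in Lemma 4(c), with $H=G_\ell$, gives $\mathcal L_n(\mu)\ge c\min\{1,b_\ell\}$. Taking the supremum of these bounds completes the proof. ∎

*Proof of Corollary 2.* The upper bound of Theorem 2 is nonincreasing in $\mu$, so it bounds $\mathcal L_n(\mu)$. For the first two parts we may assume $n\mu^2\ge1$, by Lemma 4(a).

**Polynomial entropy.** With $\delta=2^{-\ell}$,
$$a_\ell\asymp\min\big\{\delta,\ \delta^{1-p/2}(n\mu^2)^{-1/2},\ \delta^{-p}(n\mu)^{-1}\big\}.$$
For $p<2$, the second entries sum to $O((n\mu^2)^{-1/2})$. For $p>2$, the first entry decreases geometrically in $\ell$ and the other two increase geometrically. The sum and the supremum over $\ell\ge1$ then have the order of the crossing point, which is $\min\{(n\mu^2)^{-1/p},(n\mu)^{-1/(p+1)}\}$.

In the same way, $\sum_\ell r_\ell(G_\ell)=O(n^{-1/2})$ for $q<2$. For $q>2$, the sum and the supremum both have order $n^{-1/q}$. When an exponent is below $2$, its term in the stated rate is dominated by $(n\mu^2)^{-1/2}$. A singleton $\mathcal E$ has $G_\ell=0$.

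**Finite classes.** The upper bound uses the profiles $(H,0,\dots)$ and $(G,0,\dots)$. For the lower bound, use the families of Lemma 4(b) and (c) with the largest permitted $\beta$. Since $\sqrt{H/(n\mu^2)}\ge\min\{1,H/(n\mu)\}$, they give $c\min\{1,H/(n\mu)\}$ and $c\min\{1,G/(n\mu)\}$.

**Fixed threshold.** Put $\mu=\sqrt{t_0/n}$. By (F1) and (F2), $H_\ell\le C_\ell\log^2n$. Each $a_\ell$ thus tends to zero and is at most $2^{-\ell}$, so $\sum_\ell a_\ell\to0$.

For $\ell\le M$, (F2) gives $G_\ell\le C2^{q\ell}\log^2n$. Choose $\eta\in(0,1)$ with $q(1+\eta)<2(1-\eta)$. A weighted geometric mean of the last two entries of $r_\ell$ gives
$$r_\ell(G_\ell)\le2^{-\ell(1-\eta)}(G_\ell/n)^{(1+\eta)/2}.$$
These bounds sum to $o(n^{-1/2})$, so $\sum_{\ell\le M}b_\ell\to0$. ∎
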